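# The Two-Fifths Law: Sharp Step Sizes for Adaptive Momentum in Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Server momentum is a standard tool in federated learning (FL). FedAdamom gives each coordinate its own momentum coefficient and clips it at $1-\epsilon$. Existing bounds deteriorate as $\epsilon\to0$, yet the reported accuracy hardly changes. We determine, up to constants, how large a step size a given $\epsilon$ permits. For exact gradients, any fixed second-moment decay $\beta_2\in(0,1)$, and $L$-smooth objectives in dimension $d\ge2$, the largest safe step size has order
$$L^{-1}\max\{\epsilon^{2/5},\ \epsilon^{3/8}d^{-1/8}\}.$$
Below this scale the squared gradient norms are summable, and above it the loss can grow exponentially. Without clipping, the optimally tuned worst-case rate is $T^{-3/5}$ in high dimension and $T^{-5/8}$ in fixed dimension. On convex objectives, a step size of order $1/L$ is safe with no clipping at all. By contrast, an argument that uses only the range of the momentum coefficients cannot certify a step size beyond order $\epsilon/L$, even on a scalar quadratic.

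## 1. Introduction

In FL, a server combines the updates of many clients [9], often using momentum [6] or adaptive learning rates [10]. FedAdamom, proposed by Hou et al. [5], adapts the momentum instead. A coordinate with relatively small recent updates receives a coefficient close to one and keeps its previous velocity. Only the clipping constant $\epsilon$ limits how long that velocity survives.

The role of this constant is unclear. The bound in [5, Theorem 6] contains the factor $\beta_{1,\max}/(1-\beta_{1,\max})$, which can be about $1/\epsilon$. However, the accuracy in [5, Table 8] changes by less than one point as $\epsilon$ falls from $0.5$ to $10^{-8}$. This leads to our question:

*How much clipping does FedAdamom need to be stable at a given step size?*

The contributions are as follows.

- We find the stability threshold on smooth non-convex objectives, with matching upper and lower bounds for every $\epsilon$ and every $d\ge2$. This also gives the optimal convergence rate over constant step sizes.
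- We show that convex objectives need no clipping, in any dimension.
- We extend the dimension-free upper bound to local steps, stochastic gradients and partial participation, with an additive error term.

**Table 1.** Largest safe horizon-independent step size with exact gradients. Constants depend only on $\beta_2$.

| Momentum coefficients | Objective | Step size $\times L$ |
|---|---|---|
| Arbitrary in $[0,1-\epsilon]$ | Scalar quadratic | $\le200\epsilon$ |
| FedAdamom | Smooth, $d\ge\max\{2,\epsilon^{-1/5}\}$ | $\asymp\epsilon^{2/5}$ |
| FedAdamom | Smooth, $2\le d\le\epsilon^{-1/5}$ | $\asymp\epsilon^{3/8}d^{-1/8}$ |
| FedAdamom | Smooth and convex | $\asymp1$ |

## 2. Related Work

**Adaptive momentum.** The coordinate-wise rule originates in Adai, by Xie et al. [13], which also includes a scale factor and a bias correction. Their bound assumes bounded gradients and has order $\epsilon^{-3/2}T^{-1/2}$ after tuning. The bound stated for FedAdamom [5] has order $T^{-1/2}$, including in the noiseless case. Both proofs use only the range of the momentum coefficients. We use the rule that generates them. We know of no earlier matching lower bound for either method.

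**Stability of momentum methods.** Counterexamples for constant heavy-ball momentum appear in [4, 8], and recent work studies the stability of Adam [3, 11]. In those settings the momentum coefficient does not respond to the gradients.

**Proof techniques.** Our Lemma 1 is a storage-function argument in the spirit of [7]. For the lower bound, we follow [4] in prescribing a trajectory and then fitting a function to it. From Drori and Shamir [2] we take the idea of raising the objective between iterates without changing the observed gradients. The fitting uses Wells's extension theorem [12] in the form given by [1]. The new ingredients are a sharp bound on the outdated momentum that the rule can retain, and a trajectory that attains it.

## 3. Preliminaries

We minimize $f=\frac1n\sum_{i=1}^nF_i$ on $\mathbb R^d$. In round $t$, each client in a set $\mathcal S_t$ of size $s$ takes $K$ SGD steps from $x_t$ with learning rate $\eta_l$. The server forms $\Delta_t=\frac1s\sum_{i\in\mathcal S_t}(x^i_{t,K}-x_t)$ and uses global learning rate $\eta$.

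Write $g_t=-\Delta_t/(\eta_lK)$ and $\gamma=\eta\eta_lK$. The update of [5, Supplementary Secs. B and C], with the clipping written as in [13], is
$$
\begin{aligned}
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, &\beta_{1,t}&=\mathrm{Clip}(1-v_t/\bar v_t,\,0,\,1-\epsilon),\\
m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t, &x_{t+1}&=x_t-\gamma m_t.
\end{aligned}\tag{1}
$$
Operations are coordinate-wise, $\bar v_t$ is the mean entry of $v_t$, and $m_{-1}=v_{-1}=0$. If $\bar v_t=0$, any coefficients in $[0,1-\epsilon]$ may be used. We fix $\beta_2\in(0,1)$ and allow $\epsilon\in[0,1]$. The phrase "without clipping" means $\epsilon=0$.

Let $\xi_t=g_t-\nabla f(x_t)$. The gradients are *exact* if $\xi_t\equiv0$, as happens with one full-batch local step and full participation.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Theta$.

**Assumption 2** (used only in Corollary 2). Each $F_i$ is $L$-smooth. Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma_l^2$. For all $x$, we have $\frac1n\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2$. Each $\mathcal S_t$ is a fresh uniform $s$-subset of the $n\ge2$ clients.

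All unspecified constants, including those in $\asymp$, depend only on $\beta_2$. For $N\ge1$, define
$$\Gamma_d(N)=\min\{N^{2/5},\ N^{3/8}d^{1/8}\}.$$

## 4. Theoretical Analysis

### 4.1. Non-convex Objectives

**Theorem 1.** *There is $c>0$ such that the following holds under Assumption 1. Let $N=\min\{T,\lfloor1/\epsilon\rfloor\}$, with $N=T$ if $\epsilon=0$.*

*(a) If the gradients are exact and $\gamma L\le c/\Gamma_d(N)$, then*
$$\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le\frac{5\Theta}{\gamma}.$$

*(b) If $\gamma L\le cN^{-2/5}$, then for arbitrary errors $\xi_t$,*
$$\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le\frac{5\Theta}{\gamma}+\frac{4N^{4/5}}{c^2}\sum_{t=0}^{T-1}\|\xi_t\|^2.$$

**Theorem 2.** *There is $C_*\ge1$ with the following property. Let $L,\Theta>0$, $d\ge2$, $N\ge1$, $\epsilon N\le1$ and $\gamma L\ge C_*/\Gamma_d(N)$. Then some $f$ and $x_0$ satisfying Assumption 1 make both $f(x_t)$ and $\|\nabla f(x_t)\|$ grow exponentially under exact gradients. Moreover,*
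$$\|\nabla f(x_t)\|^2\ge\frac{L\Theta\,\Gamma_d(N)}{C_*N}\qquad\text{for every }t\ge0.$$

Call $\gamma$ *safe* if, with exact gradients, $\nabla f(x_t)\to0$ from every starting point on every $L$-smooth $f$ that is bounded below.

**Corollary 1.** *Let $d\ge2$. The supremum of the safe step sizes is*
$$\gamma^*\asymp L^{-1}\max\{\epsilon^{2/5},\ \epsilon^{3/8}d^{-1/8}\}.$$
*In particular, no positive step size is safe when $\epsilon=0$. With exact gradients and $N$ as in Theorem 1,*
$$\inf_{\gamma>0}\ \sup_{f,x_0}\ \min_{t<T}\|\nabla f(x_t)\|^2\asymp\frac{L\Theta\,\Gamma_d(N)}{T},$$
*where the supremum is over Assumption 1. The same holds with the average over $t<T$ in place of the minimum.*

**Remark 1 (intuition).** Put $h=\gamma L$. A burst of gradients of norm one lasts about $1/h$ rounds and lowers $f$ by about $\gamma/h$. The rule erases most of the resulting momentum as the burst fades. What remains can have squared norm about $\min\{h^{1/2},h^{2/3}d^{1/3}\}$. It survives for $1/\epsilon$ rounds, and in each of them a non-convex objective can rise by about $\gamma h\|m_t\|^2$. The rise cancels the descent when $\min\{h^{5/2},h^{8/3}d^{1/3}\}\approx\epsilon$.

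**Remark 2.** For identical noiseless clients and $s=n$, the last display in the proof of [5, Theorem 6] asserts an $O(\Theta/(\gamma T))$ bound with no condition relating $\gamma$ to $\epsilon$. Theorem 2 shows that such a condition is necessary. Our example does not concern the step sizes of order $T^{-1/2}$ in the statement of that theorem.

### 4.2. Convex Objectives

**Theorem 3.** *Suppose that Assumption 1 holds and $f$ is convex. Suppose that each $\xi_t$ has mean zero given the past and $\mathbb E\|\xi_t\|^2\le\sigma^2$. Let $C_1=144^2/(1-\beta_2)^3$. If $\gamma L\le1/(4C_1)$, then for every $d$ and every $\epsilon\in[0,1]$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4\Theta}{\gamma T}+16C_1\sigma^2.$$

The order $1/L$ cannot be improved. If all gradients are multiples of the all-ones vector $\mathbf 1$, then (1) is gradient descent.

Neither Theorem 1 nor Theorem 3 follows from the range of the coefficients alone.

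**Proposition 1.** *Let $f(x)=Lx^2/2$ on $\mathbb R$, and let $\gamma>0$ satisfy $\gamma L\ge200\epsilon$. There are coefficients $\beta_{1,t}\in\{0,1-\epsilon\}$ for which the second line of (1), with exact gradients, has unbounded iterates.*

### 4.3. Local Steps and Partial Participation

**Corollary 2.** *Under Assumptions 1 and 2, let $c,N$ be as in Theorem 1 and suppose that $\max\{1,\eta\}\eta_lKL\le\frac c{14}N^{-2/5}$. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{10\Theta}{\eta\eta_lKT}+\frac{192N^{4/5}}{c^2}\Psi,$$
*where $\Psi=\frac{\sigma_l^2}{sK}+\frac{n-s}{s(n-1)}\sigma_g^2+\eta_l^2L^2(K\sigma_l^2+K^2\sigma_g^2)$.*

## 5. Conclusion

With exact gradients, FedAdamom needs no clipping on convex objectives. On non-convex objectives in high dimension, it needs $\epsilon\gtrsim(\gamma L)^{5/2}$, and this order suffices.

These are worst-case results for constant step sizes, and the hard objective depends on the step size. The constants are not optimized and do not certify particular default hyperparameters. The noise terms in Theorem 3 and Corollary 2 need not vanish as $T$ grows, and we do not claim that they are sharp.

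# Supplementary Material

## A. Convergence Analysis

### A.1. Notation and Lemmas

Write $b=\beta_2$ and $a_t=1-\beta_{1,t}$. Sequences vanish at negative times unless stated otherwise. For a scalar or vector sequence $z$, put
$$\mathsf S(z)^2=\sum_{t=0}^{T-1}\|z_t\|^2,\qquad(\mathcal Ez)_t=\Big(\sum_{k=0}^tb^{t-k}\|z_k\|^2\Big)^{1/2}.$$
Then $\mathsf S(\mathcal Ez)^2\le\mathsf S(z)^2/(1-b)$.

Define
$$w_{t,j}=\Big(\sum_{k=0}^tb^{t-k}g_{k,j}^2\Big)^{1/2},\qquad W_t=\|w_t\|=(\mathcal Eg)_t.$$
We have $w_{t,j}\ge|g_{t,j}|$ and $w_{t,j}^2\ge bw_{t-1,j}^2$. Since $v_{t,j}/\bar v_t=dw_{t,j}^2/W_t^2$, the rule gives $a_{t,j}\in[\epsilon,1]$ and
$$a_{t,j}=1\qquad\text{or}\qquad d\,w_{t,j}^2\le a_{t,j}W_t^2.\tag{2}$$
This also holds when $W_t=0$.

The three lemmas below hold for every input sequence $g$. The first shows that the momentum is aligned with slowly varying inputs, whatever the value of $\epsilon$.

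**Lemma 1.** *Let $V^2=\sum_{t=0}^{T-1}\|g_t-g_{t-1}\|^2$ and $C_1=144^2/(1-b)^3$. Then*
$$\sum_{t=0}^{T-1}\langle g_t,m_{t-1}\rangle\ge\tfrac12\mathsf S(g)^2-C_1V^2.$$

*Proof.* Let $\theta=(1-b)/16$ and $\lambda_t=\theta W_t/\sqrt d$. Fix a coordinate and omit its index. Define
$$p_t=\operatorname{sign}(g_t)(|g_t|-\lambda_t)_+,\quad y_t=m_{t-1}-p_t,\quad z_t=m_t-p_t,\quad\rho_t=p_{t-1}-p_t.$$
By (2), $p_t\ne0$ implies $a_t\ge\theta^2$. Since $z_t=(1-a_t)y_t+a_t(g_t-p_t)$, convexity of the square gives
$$z_t^2\le(1-a_t)y_t^2+\lambda_t^2.\tag{3}$$
Also $y_t=z_{t-1}+\rho_t$, and we claim that
$$y_t^2-z_{t-1}^2\le\tfrac14(a_ty_t^2+a_{t-1}z_{t-1}^2)+5\rho_t^2/\theta^2.\tag{4}$$
If $p_t\neq0$, write the left side as $2y_t\rho_t-\rho_t^2$ and use Young's inequality with $a_t\ge\theta^2$. If $p_{t-1}\ne0$, write it as $2z_{t-1}\rho_t+\rho_t^2$ and use $a_{t-1}\ge\theta^2$. Otherwise the left side is zero.

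Let $Y=\sum_{t,j}a_{t,j}y_{t,j}^2$. Sum (3) over rounds and coordinates, and apply (4). Since (3) also gives $a_tz_t^2\le a_ty_t^2+\lambda_t^2$, we obtain
$$Y\le\sum_{t,j}(y_{t,j}^2-z_{t-1,j}^2)+\theta^2\mathsf S(W)^2\le\tfrac12Y+\tfrac54\theta^2\mathsf S(W)^2+5\theta^{-2}\mathsf S(\rho)^2.$$

The map defining $p_t$ is 1-Lipschitz in each of $g_t$ and $\lambda_t$. Hence $\|\rho_t\|\le\|g_t-g_{t-1}\|+\theta|W_t-W_{t-1}|$. The triangle inequality gives
$$|W_t-W_{t-1}|^2\le\sum_{k=0}^tb^{t-k}\|g_k-g_{k-1}\|^2.$$
Therefore $\mathsf S(\rho)\le2V$ and $Y\le\frac52\theta^2\mathsf S(W)^2+40V^2/\theta^2$.

By (2), $g_{t,j}^2\le a_{t,j}(g_{t,j}^2+W_t^2/d)$. Moreover, $|m_{t-1,j}-g_{t,j}|\le|y_{t,j}|+\lambda_t$. The Cauchy–Schwarz inequality now gives
$$
\begin{aligned}
\Big|\sum_t\langle g_t,m_{t-1}-g_t\rangle\Big|
&\le\sqrt2\,\mathsf S(W)\big(\sqrt Y+\theta\mathsf S(W)\big)\\
&\le4\theta\mathsf S(W)^2+9\mathsf S(W)V/\theta\\
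&\le\tfrac14\mathsf S(g)^2+\sqrt{C_1}\,\mathsf S(g)V
\le\tfrac12\mathsf S(g)^2+C_1V^2.\qquad\square
\end{aligned}
$$

Next we bound the excess momentum $R_t=(\|m_t\|-W_t)_+$. Let $\delta_0=0$, let $\delta_t=g_t-g_{t-1}$ for $t\ge1$, and put $U=\mathcal E\delta$.

**Lemma 2.** *For every $t\ge0$,*
$$R_t^4\le\frac{16}b\sum_{k=0}^t(1-\epsilon)^{t-k}W_k^2U_k^2,\qquad
R_t^3\le\frac{16\sqrt d}b\max_{k\le t}\,(1-\epsilon/2)^{t-k}W_k^2U_k.$$

*Proof.* Fix $\Lambda>0$. In each coordinate, define
$$\omega_k=\max\{w_k,\Lambda/\sqrt d\},\qquad r_k=(|m_k|-\omega_k)_+,\qquad u_k=(\omega_{k-1}-\omega_k)_+,$$
with $\omega_{-1}=\Lambda/\sqrt d$. Since $|g_k|\le\omega_k$,
$$r_k\le(1-a_k)(r_{k-1}+u_k).$$
We have $w_{k-1}^2=\sum_{i=1}^kb^{k-i}g_{i-1}^2$ and $w_k^2\ge\sum_{i=1}^kb^{k-i}g_i^2$. Thus
$$u_k\le(w_{k-1}-w_k)_+\le\Big(\sum_{i=1}^kb^{k-i}\delta_i^2\Big)^{1/2}.$$
As a vector, $u_k$ therefore has norm at most $U_k$.

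If $a_k=1$ or $u_k=0$ in a coordinate, then $r_k\le(1-\epsilon)r_{k-1}$ there. Otherwise $w_{k-1}>\Lambda/\sqrt d$, so $dw_k^2\ge b\Lambda^2$. In that case (2) gives $a_k>0$ and $1/a_k\le W_k^2/(b\Lambda^2)$. From $r_k\le(1-a_k)r_{k-1}+a_k(u_k/a_k)$ we then obtain
$$r_k^2\le(1-a_k)r_{k-1}^2+u_k^2/a_k,\qquad r_k\le\max\{(1-a_k/2)r_{k-1},\,2u_k/a_k\}.$$
The first inequality is convexity. The second follows by distinguishing whether $u_k\le a_kr_{k-1}/2$.

Let $X$ and $X'$ be the sum and the maximum in the statement. Unrolling the recursions with $a_k\ge\epsilon$ gives
$$\|r_t\|^2\le\frac X{b\Lambda^2},\qquad\|r_t\|\le\frac{2\sqrt d\,X'}{b\Lambda^2}.$$
Finally, $\|m_t\|\le W_t+\Lambda+\|r_t\|$. Choose $\Lambda^4=X/b$ for the first claim and $\Lambda^3=2\sqrt dX'/b$ for the second. If the relevant quantity is zero, let $\Lambda\downarrow0$. $\square$

Take $N$ from Theorem 1. Partition $\{0,\dots,T-1\}$ into consecutive blocks $J$ with lengths in $[N,2N)$, and define the norm
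$$\mathsf M(z)^2=\sum_J\max_{t\in J}\|z_t\|^2.$$
Then $\mathsf M(z)\le\mathsf S(z)\le\sqrt{2N}\,\mathsf M(z)$. A translated block meets at most three blocks, so delaying a sequence multiplies $\mathsf M^2$ by at most three. Consequently,
$$\mathsf M(\mathcal Ez)^2\le\frac3{1-b}\mathsf M(z)^2.\tag{5}$$
Below, $C$ may change between occurrences. It depends only on $b$, and never on the constant $c$ that we will choose.

**Lemma 3.** *We have*
$$\mathsf M(R)^2\le C\sum_J\Big(\sum_{k\in J}W_k^2U_k^2\Big)^{1/2},\qquad
\mathsf M(R)^2\le Cd^{1/3}\mathsf M(W)^{4/3}\mathsf M(U)^{2/3}.$$

*Proof.* If there is more than one block, then $N=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. So if $k$ lies $i$ blocks before $t$, both discount factors in Lemma 2 are at most $e^{-(i-1)/4}$. For $t$ in the block $J_q$, Lemma 2 gives
$$R_t^2\le C\sum_{i\ge0}e^{-i/8}\Big(\sum_{k\in J_{q-i}}W_k^2U_k^2\Big)^{1/2},\qquad
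R_t^2\le Cd^{1/3}\sum_{i\ge0}e^{-i/6}\max_{k\in J_{q-i}}W_k^{4/3}U_k^{2/3},$$
where the sums run over existing blocks. Sum over $q$. For the second claim, also apply Hölder's inequality with exponents $3/2$ and $3$. $\square$

### A.2. Proof of Theorem 1

*Proof.* Let $\Gamma=\Gamma_d(N)$ in (a) and $\Gamma=N^{2/5}$ in (b). In both cases $1\le\Gamma\le N$. Put $h=c/\Gamma\ge\gamma L$ and $G=\mathsf S(g)$, where $c\le1/10$ will be chosen small. We write $\nabla f$ for the sequence $\nabla f(x_t)$.

If $\mathsf S(\xi)>hG$, we are in case (b), and $\mathsf S(\nabla f)\le2\mathsf S(\xi)/h$ proves the claim. Assume from now on that $\mathsf S(\xi)\le hG$.

**Step 1: bounding the peaks.** Let $Q=\mathsf M(g)+\mathsf M(m)$. Smoothness gives
$$\|\delta_t\|\le h\|m_{t-1}\|+\|\xi_t\|+\|\xi_{t-1}\|.$$
Applying $\mathcal E$ to the momentum term and the error terms separately, we get $U\le U'+U''$ with $\mathsf M(U')\le ChQ$ and $\mathsf S(U'')\le ChG$. For exact gradients, $U''=0$. By Lemma 3, Cauchy–Schwarz and (5),
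$$\mathsf M(R)^2\le C\big(\mathsf S(W)\mathsf M(U')+\mathsf M(W)\mathsf S(U'')\big)\le ChGQ.\tag{6}$$

Let $\tau=\lceil\Gamma\rceil\le N$. Every $t\in J$ lies in an interval of $\tau$ rounds inside $J$. Compare $\nabla f(x_t)$ with the smallest gradient in that interval. Since $(\tau-1)h\le c$,
$$\|\nabla f(x_t)\|\le\Big(\frac1\tau\sum_{k\in J}\|\nabla f(x_k)\|^2\Big)^{1/2}+c\max_{k\in J}\|m_k\|.$$
Using $\mathsf S(\nabla f)\le2G$ and $\mathsf M(\xi)\le hG$, we obtain $\mathsf M(g)\le3G/\sqrt\Gamma+cQ$.

By (5), $\mathsf M(m)\le C\mathsf M(g)+\mathsf M(R)$. By (6), $\mathsf M(R)\le C(cQ+G/\Gamma)$. Together these give $Q\le CG/\sqrt\Gamma+CcQ$. For small enough $c$,
$$Q\le CG/\sqrt\Gamma.\tag{7}$$

**Step 2: bounding the total momentum.** If $\Gamma=N^{2/5}$, then (6) and (7) give
$$N\mathsf M(R)^2\le CN\Gamma^{-3/2}G^2=C\Gamma G^2.$$
Otherwise the gradients are exact and $\Gamma^{8/3}=Nd^{1/3}$. The second bound of Lemma 3 then gives
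$$N\mathsf M(R)^2\le CNd^{1/3}h^{2/3}Q^2\le CNd^{1/3}\Gamma^{-5/3}G^2=C\Gamma G^2.$$
In either case,
$$\mathsf S(m)^2\le2\mathsf S(W)^2+4N\mathsf M(R)^2\le C\Gamma G^2.\tag{8}$$

**Step 3: descent.** Expanding $f$ around $x_t$ gives
$$\gamma\langle\nabla f(x_t),m_{t-1}\rangle\le f(x_{t-1})-f(x_t)+\tfrac{L\gamma^2}2\|m_{t-1}\|^2.$$
Summing over $1\le t<T$ and using (8), we find
$$\sum_t\langle g_t,m_{t-1}\rangle\le\frac\Theta\gamma+\frac h2\mathsf S(m)^2+\mathsf S(\xi)\mathsf S(m)\le\frac\Theta\gamma+CcG^2.$$
Also $V\le\|\nabla f(x_0)\|+h\mathsf S(m)+2\mathsf S(\xi)$, and $\|\nabla f(x_0)\|^2\le2L\Theta\le2c\Theta/\gamma$. Hence $V^2\le Cc(\Theta/\gamma+G^2)$. Lemma 1 yields
$$\tfrac12G^2\le\Theta/\gamma+Cc(\Theta/\gamma+G^2).$$
Choose $c$ so that also $Cc\le1/5$. Then $G^2\le4\Theta/\gamma$, and $\mathsf S(\nabla f)^2\le(1+h)^2G^2\le5\Theta/\gamma$. $\square$

### A.3. Proof of Theorem 3

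*Proof.* Define $V_f$ as $V$ in Lemma 1, with the true gradients in place of $g$. Then $V^2\le2V_f^2+8\mathsf S(\xi)^2$. A smooth convex function satisfies
$$f(x_{t-1})-f(x_t)\ge\gamma\langle\nabla f(x_t),m_{t-1}\rangle+\tfrac1{2L}\|\nabla f(x_t)-\nabla f(x_{t-1})\|^2.$$
Sum over $1\le t<T$ and add $\|\nabla f(x_0)\|^2/(2L)\le\Theta$. This gives
$$\sum_t\langle\nabla f(x_t),m_{t-1}\rangle+\frac{V_f^2}{2\gamma L}\le\frac{2\Theta}\gamma.$$
Since $\mathbb E\langle\xi_t,m_{t-1}\rangle=0$, Lemma 1 implies
$$\tfrac12\mathbb E\,\mathsf S(g)^2\le\frac{2\Theta}\gamma+\Big(2C_1-\frac1{2\gamma L}\Big)\mathbb EV_f^2+8C_1T\sigma^2.$$
The middle term is non-positive, and $\mathbb E\|\nabla f(x_t)\|^2\le\mathbb E\|g_t\|^2$. $\square$

### A.4. Proof of Corollary 2

*Proof.* We use a standard client-drift estimate, as in [5, 10]. Condition on the past and on $\mathcal S_t$. For a participating client, let $D_i^2=\max_{k\le K}\mathbb E\|x^i_{t,k}-x_t\|^2$. Minkowski's inequality and orthogonality of the noise increments give
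$$D_i\le\eta_l\big(\sqrt K\sigma_l+K\|\nabla F_i(x_t)\|+KLD_i\big).$$
As $\eta_lKL\le1/2$, we get $D_i^2\le8\eta_l^2(K\sigma_l^2+K^2\|\nabla F_i(x_t)\|^2)$.

Split $\xi_t$ into stochastic-gradient noise, client-sampling error and client drift. Their second moments are at most
$$\frac{\sigma_l^2}{sK},\qquad\frac{n-s}{s(n-1)}\sigma_g^2,\qquad8\eta_l^2L^2\big(K\sigma_l^2+K^2\sigma_g^2+K^2\mathbb E\|\nabla f(x_t)\|^2\big).$$
Thus $\mathbb E\|\xi_t\|^2\le24\Psi+24(\eta_lKL)^2\mathbb E\|\nabla f(x_t)\|^2$. Substitute this into Theorem 1(b). The gradient sum appears on the right with coefficient at most $96/196<1/2$, so it can be absorbed into the left side. $\square$

## B. Divergence Analysis

### B.1. Lemmas

**Lemma 4.** *Let $(x_t,g_t,f_t)_{t\ge0}$ have distinct points $x_t\in\mathbb R^d$. Suppose that for all $t,k$,*
$$f_t\le f_k+\tfrac12\langle g_k+g_t,x_t-x_k\rangle+\tfrac L4\|x_t-x_k\|^2-\tfrac1{4L}\|g_t-g_k\|^2,\tag{9}$$
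*and that $f_t\ge\|g_t\|^2/(2L)$. Then there is an $L$-smooth $f\ge0$ with $f(x_t)=f_t$ and $\nabla f(x_t)=g_t$ for all $t$.*

*Proof.* Let $\chi(x)=\inf_t\{f_t+\langle g_t,x-x_t\rangle+\frac L2\|x-x_t\|^2\}$. Theorem 3.4 of [1], which applies to arbitrary subsets of a Hilbert space, states that under (9) the function
$$f=\operatorname{conv}\big(\chi+\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2$$
has the prescribed values and gradients and an $L$-Lipschitz gradient. Here conv denotes the convex envelope. Our last hypothesis gives $\chi\ge0$. Hence $\frac L2\|\cdot\|^2$ is a convex minorant of the function in parentheses, and $f\ge0$. $\square$

**Lemma 5.** *Let $\ell_0=\lceil16/(1-b)\rceil$. There is $C_2\ge1$ with the following property. Take integers $\ell\ge\ell_0$ and $1\le p\le\min\{\ell,d-1\}$, and put*
$$H=\ell^{3/2}p^{1/2},\qquad P=\ell^4p=\ell H^2.$$
*If $\epsilon P\le1$ and $\gamma LH\ge C_2$, then there is an $L$-smooth $f\ge0$ on $\mathbb R^d$ whose exact-gradient iterates from $x_0=0$ satisfy*
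$$f(x_0)\le30\gamma H,\qquad f(x_t)\ge\gamma He^{2t/P},\qquad\|\nabla f(x_t)\|^2\ge\frac HPe^{2t/P}.$$

*Proof.* We prescribe the gradients, compute the trajectory of (1), and fit a function to it.

**Step 1: the gradients.** Choose $p+1$ disjoint groups of $\nu=\lfloor d/(p+1)\rfloor$ coordinates. Let $e_0,\dots,e_p$ be their indicator vectors, normalized to unit length. In this proof, a subscript $j$ denotes the component along $e_j$.

For $1\le j\le p$, let $\phi_j$ be the $P$-periodic sequence given by
$$\phi_j(t)=\big(1-|t-(2j-1)\ell|/\ell\big)_+,\qquad0\le t<P.$$
These tents have disjoint supports, and each sums to $\ell$ over a period. Define
$$A_t=e^{t/P}\max\Big\{e^{-\operatorname{dist}(t,P\mathbb Z)/H},\sqrt{H/P}\Big\},\qquad
g_t=A_t\Big(e_0+\frac1{\sqrt{p\ell}}\sum_{j=1}^p\phi_j(t)e_j\Big).$$
Generate $m_t$ and $x_t$ from these inputs by (1).

We have $|\log A_{t+1}-\log A_t|\le2/H$, so $|A_{t+1}-A_t|\le4A_t/H$. The vector $g_t/A_t$ has norm between $1$ and $\sqrt2$. Only one tent changes in any round, so this vector changes by at most $1/(\ell\sqrt{p\ell})=1/H$. Therefore
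$$\|g_{t+1}-g_t\|\le7A_t/H.\tag{10}$$

Period $r$ consists of the rounds $rP\le t<(r+1)P$. Call its first $2p\ell$ rounds *loading* and the rest *coasting*. Note that $2p\ell\le2H\le P/2$. Put $E_r=e^{r+1}$. Then $A_t\le E_r$ at all times up to the end of period $r$, and $A_t\ge e^{-3}E_r$ during its loading rounds.

**Step 2: the retained momentum.** Coordinates outside the groups have zero momentum. Coordinates in group $j$ share the ratio $v/\bar v$, which equals
$$\hat a_{t,j}=\frac\kappa{W_t^2}\sum_{k=0}^tb^{t-k}g_{k,j}^2,\qquad\kappa=d/\nu\in[p+1,4p].$$
Since $g_{k,0}\ge g_{k,j}\ge0$ for all $k,j$, we have $\hat a_{t,0}\ge1$. Thus $m_{t,0}=A_t$.

Let $q=(1+b)/2$. Since $H\ge\ell_0$, we have $be^{4/H}\le q$, and so $b^{t-k}A_k^2\le q^{t-k}A_t^2$ for $k\le t$. It follows that $A_t^2\le W_t^2\le4A_t^2/(1-b)$. For $j\ge1$, this gives
$$\frac{(1-b)\phi_j(t)^2}{4\ell}\le\hat a_{t,j}\le\frac4\ell\sum_{k=0}^tq^{t-k}\phi_j(k)^2\le\frac8{(1-b)\ell}\le\frac12.$$
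Hence $a_{t,j}=\max\{\epsilon,\hat a_{t,j}\}\le1/2$. Summing over one period,
$$\sum_ta_{t,j}\le\epsilon P+\frac4\ell\cdot\frac\ell{1-q}\le\frac9{1-b}.$$
The product of the factors $1-a_{t,j}$ over any part of a period is therefore at least $e^{-18/(1-b)}$.

Period $r$ has at least $\ell$ loading rounds with $\phi_j(t)\ge1/2$. In each of them,
$$a_{t,j}g_{t,j}\ge\frac{1-b}{16\ell}\cdot\frac{e^{-3}E_r}{2\sqrt{p\ell}}.$$
All inputs are non-negative. Setting $\mu=\frac{1-b}{32}e^{-3-18/(1-b)}$, we conclude that for $j\ge1$ and $t$ in period $r$,
$$0\le m_{t,j}\le\frac{E_r}{\sqrt{p\ell}}\quad\text{always},\qquad m_{t,j}\ge\frac{\mu E_r}{\sqrt{p\ell}}\quad\text{while coasting}.\tag{11}$$
The upper bound holds because $m_{t,j}$ is a convex combination of zero and the inputs so far.

**Step 3: separation of the iterates.** Let $\mathbf u=e_0+p^{-1/2}\sum_{j\ge1}e_j$, which has norm $\sqrt2$. By (11), $\|m_t\|\le A_t+E_r/\sqrt\ell$. While loading,
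$$\langle\mathbf u,m_t\rangle\ge A_t\ge(A_t+\mu E_r)/2.$$
While coasting, $\langle\mathbf u,m_t\rangle\ge A_t+\mu E_r/\sqrt\ell$. In both cases $\langle\mathbf u,m_t\rangle\ge\frac\mu2\|m_t\|$. For $k<t$, the path length therefore satisfies
$$\Lambda_{k,t}:=\sum_{i=k}^{t-1}\|x_{i+1}-x_i\|\le\frac3\mu\|x_t-x_k\|.\tag{12}$$
In particular, the iterates are distinct.

**Step 4: the function values.** Let $B=8e^2/\mu^2$, and define
$$f_0=4e^2\gamma H,\qquad f_{t+1}=f_t-\gamma\langle g_t,m_t\rangle+\frac{B\gamma}H\|m_t\|^2.$$
Every $\langle g_t,m_t\rangle$ is non-negative. Since $\sum_{t\in\mathbb Z}e^{-2|t|/H}\le1+H$, the sum of $A_t^2$ over period $r$ is at most $(1+2H)E_r^2$. The other components contribute at most $E_r^2/(p\ell)$ per loading round and nothing while coasting. Thus, over period $r$,
$$\gamma\sum_t\langle g_t,m_t\rangle\le\gamma(2H+3)E_r^2\le3\gamma HE_r^2.$$
By (11), the coasting rounds alone give
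$$\frac{B\gamma}H\sum_t\|m_t\|^2\ge\frac{B\gamma}H\cdot\frac P2\cdot\frac{\mu^2E_r^2}\ell=4\gamma HE_{r+1}^2.$$
Induction on $r$ yields $f_{rP}\ge4\gamma HE_r^2$, and $f_t\ge\gamma HE_r^2$ throughout period $r$. Since $\gamma LH\ge1$ and $\|g_t\|^2\le2E_r^2$, we also have $f_t\ge\|g_t\|^2/(2L)$.

**Step 5: interpolation.** Since $A_t\le\|m_t\|$, (10) gives $\|g_{t+1}-g_t\|\le\frac7{\gamma H}\|x_{t+1}-x_t\|$. For $k<t$,
$$
\begin{aligned}
f_t-f_k-\tfrac12\langle g_k+g_t,x_t-x_k\rangle
&=\sum_{i=k}^{t-1}\Big\langle g_i-\frac{g_k+g_t}2,\,x_{i+1}-x_i\Big\rangle\\
&\quad+\frac B{\gamma H}\sum_{i=k}^{t-1}\|x_{i+1}-x_i\|^2.
\end{aligned}
$$
The absolute value of this expression is at most $\frac{7+B}{\gamma H}\Lambda_{k,t}^2$. By (12), it is at most $L_0\|x_t-x_k\|^2$, where
$$L_0=\frac{9(7+B)}{\mu^2\gamma H}.$$
Likewise, $\|g_t-g_k\|\le L_0\|x_t-x_k\|$.

Set $C_2=45(7+B)/\mu^2$. Then $L\ge5L_0$, so $L_0+L_0^2/(4L)\le L/4$. This proves (9) for both orders of $k,t$. Lemma 4 supplies $f$, and by induction the iterates of (1) on $f$ are exactly the $x_t$. The claimed bounds follow from Step 4 and $\|g_t\|\ge A_t$. $\square$

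### B.2. Proof of Theorem 2

*Proof.* Put $h=\gamma L$, $C_3=\max\{C_2,2\ell_0^2\}$ and $C_*=240C_3$.

If $h>2$, take $f=\frac L2\|x\|^2$ and let $x_0$ be a multiple of $\mathbf 1$ with $f(x_0)=\Theta$. Then (1) is gradient descent and $\|\nabla f(x_t)\|^2=2L\Theta(h-1)^{2t}$. This suffices because $\Gamma_d(N)\le N$.

Now let $h\le2$. For each positive integer $\ell$, take $p=\min\{\ell,d-1\}$ and define $H,P$ as in Lemma 5. Choose the least $\ell$ with $hH\ge C_3$. Since $H\le\ell^2$, we have $\ell\ge\ell_0$. Increasing $\ell$ by one multiplies $H$ by at most four, so $hH\le4C_3$.

If $p=\ell$, then $H=P^{2/5}$. If $p=d-1$, then $H=P^{3/8}(d-1)^{1/8}$. In either case,
$$\Gamma_d(P)\le2H\le8C_3/h\le\Gamma_d(N).$$
As $\Gamma_d$ is strictly increasing, $P\le N$ and hence $\epsilon P\le1$.

Lemma 5 now gives exponential growth with $f(x_0)\le120C_3/L$. Since $\Gamma_d(z)/z$ is decreasing, it also gives
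$$\|\nabla f(x_t)\|^2\ge\frac HP\ge\frac{\Gamma_d(P)}{2P}\ge\frac{\Gamma_d(N)}{2N}.$$
Finally, replace $f$ by $\alpha^2f(\cdot/\alpha)$, where $\alpha^2=L\Theta/(120C_3)$. This preserves $L$ and the momentum coefficients, and multiplies all iterates and gradients by $\alpha$. $\square$

### B.3. Proof of Corollary 1

*Proof.* For $\epsilon>0$, the threshold follows from Theorem 1(a) as $T\to\infty$ and Theorem 2 with $N=1/\epsilon$. For $\epsilon=0$, apply Theorem 2 with $N$ arbitrarily large.

For the rate, write $\Gamma=\Gamma_d(N)$. Theorem 1(a) with $\gamma=c/(L\Gamma)$ bounds the average from above. It remains to bound the minimum from below for every $\gamma$. If $\gamma L\ge C_*/\Gamma$, use Theorem 2 and $N\le T$.

Otherwise, let $\zeta>0$ satisfy $\zeta^2=L\Theta/(\frac12+\gamma LT)$, and put $z=\langle x,\mathbf 1\rangle/\sqrt d$. Define
$$f(x)=\begin{cases}Lz^2/2,&|z|\le\zeta/L,\\ \zeta|z|-\zeta^2/(2L),&|z|>\zeta/L.\end{cases}$$
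Start at $z=\zeta/L+\gamma\zeta T$, where $f=\Theta$. The method is gradient descent and stays in the linear region for $T$ rounds. Since $\Gamma\le T$, for all $t<T$ we have
$$\|\nabla f(x_t)\|^2=\zeta^2\ge\frac{L\Theta\,\Gamma}{(C_*+1)T}.\qquad\square$$

### B.4. Proof of Proposition 1

*Proof.* Put $h=\gamma L$ and $x_0=1$. If $h>2$, take every coefficient equal to zero.

Otherwise let $\tau=\lceil6/h\rceil\le8/h$. Use coefficient $0$ at multiples of $\tau$ and $1-\epsilon$ in all other rounds. With $y_t=m_t/L$, we have $y_0=1$ and $x_{t+1}=x_t-hy_t$.

We claim that $y_t\in[\frac12,\frac32]$ for $t<\tau$. If this holds before time $t$, then $x_k\in[-11,1]$ for all $k\le t$. Consequently,
$$|y_t-1|\le\epsilon\sum_{k=1}^t|x_k-y_{k-1}|\le12.5\,\epsilon\tau\le100\epsilon/h\le\tfrac12,$$
which proves the claim. Hence $x_\tau\le1-h\tau/2\le-2$. The momentum is reset every $\tau$ rounds, so linearity gives $|x_{r\tau}|\ge2^r$ for all $r\ge0$. $\square$
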